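# Tight Bounds on the Gain from Two-Part Tariffs in App–Venue Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location-based apps tag shops and restaurants as places of interest (POIs), and these venues invest in infrastructure that the players share. Yu, Iosifidis, Shou, and Huang proved that a two-part tariff maximizes the app's revenue in this collaboration. We determine how large its advantage can be in their model, which has one venue, complete information, uniform transportation costs, and linear network and congestion effects. The optimal tariff earns at most **4** times as much as the best per-player-only tariff, whose price may be negative. The factor is **3** without a network effect and **2** without initial infrastructure. All three factors are tight. As the normalized network strength $\rho\in[0,1)$ grows, the worst-case factor stays exactly 3 up to $\rho=(3+\sqrt2)/5$, exceeds 3 beyond it, and is $4-(3+o(1))(1-\rho)^{1/3}$ as $\rho\to1$. For a chain of $n$ venues with disjoint users and one common tariff, the tight factor is $3n+1$. For one venue with arbitrary convex congestion, the factors 2 and 3 survive, but no finite factor replaces 4.

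## 1 Introduction

### 1.1 Motivations

When an app such as Pokemon Go makes a restaurant a POI, players travel there. The app shows them advertisements, and some of them buy food. Their number depends on the Wi-Fi and charging capacity that the restaurant installs. The tariff between the two businesses therefore has to encourage investment and also divide the proceeds.

Yu et al. [1] identified two tariffs in commercial use: the *per-player-only* tariff and the *lump-sum-only* tariff. They proposed a two-part tariff, in which the venue pays a fixed fee and receives the app's advertising revenue from every player. They proved that it is optimal for the app.

This tariff asks the venue to pay the collaboration's whole surplus as a fee. An app may prefer to keep a single per-player price, and would then want to know how much it gives up. We ask: *by what factor can the optimal tariff improve on the tariffs already in use?*

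### 1.2 Existing Evidence

The comparison in [1] is numerical. In one setting, the two-part tariff improves on the per-player-only tariff by 36% without a network effect and by 58% with one. These experiments leave open whether the improvement is bounded.

General results on linear contracts do not give a constant bound. Their guarantees deteriorate with the number of actions, or with the range of rewards or costs [6]. A venue has a continuum of investment levels, and these ranges are unrestricted.

### 1.3 Our Contributions

Our first main result is that, in the model of [1], no tariff earns more than four times the best per-player-only revenue. Matching examples show that the factor cannot be reduced.

Our second main result is a sharp threshold. The network effect does not change the worst case at all until its normalized strength passes $(3+\sqrt2)/5\approx0.883$.

In summary:

- **Tight bounds for one venue (Theorem 1).** The factor is 4 in general, 3 without a network effect, and 2 without initial infrastructure.
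- **Influence of the network effect (Theorem 2).** We find the exact threshold and the leading term of the approach to 4.
- **Chains (Theorem 3).** For $n$ heterogeneous venues with disjoint users, linear congestion, and one tariff, the factor is $3n+1$.
- **General congestion (Theorem 4).** The single-venue factors 2 and 3 hold for every convex congestion function. The factor 4 holds for a class that includes power laws and the M/M/1 formula, but the ratio is unbounded over all convex functions.

All our lower bounds hold even if the app uses the better of the two simple tariffs.

## 2 Literature Review

### 2.1 Cooperation of Online and Offline Businesses

The model, its equilibria under linear congestion, and the optimality of the two-part tariff are due to Yu et al. [1]. Propositions 1–3 rederive their analysis in normalized form and allow nonlinear congestion. To our knowledge, the worst-case gain of their tariff has not previously been determined.

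### 2.2 Two-Part Tariffs and Linear Contracts

The efficiency of two-part tariffs [2] and the loss from a single unit price [3] are classical. The factor 2 under linear demand is a textbook calculation. Anderson and Renault [4] bound surplus-to-profit ratios through power concavity. Our Lemma 1 is an argument of that kind, and we claim no novelty for it.

Balmaceda et al. [5] bound the welfare loss from limited liability in terms of the number of effort levels. Dütting, Roughgarden, and Talgam-Cohen [6] show that the worst-case ratio for linear contracts equals the number of actions, and is logarithmic in the range of rewards or costs. Alon et al. [7] obtain better guarantees under assumptions on a distribution of agent types.

We borrow the upper-envelope viewpoint and the equal-revenue idea from this literature. Our task differs because the venue's cost curve is generated by the users' equilibrium and cannot be chosen freely.

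### 2.3 Congestion Effect and Network Effect

Congestion costs that depend on load per unit of investment are standard; see Johari, Weintraub, and Van Roy [8]. Jalota, Di, and Elmachtoub [9] prove constant guarantees for static road tolls against dynamic ones. Their tolls act on travelers directly. Here the price acts on an intermediary who supplies the capacity.

## 3 Model

We use the game of [1], in which the app and the venue know all parameters.

### 3.1 App's Tariff and Venue's Choices

In Stage I, the app announces a fee $l\in\mathbb R$ and a per-player charge $p\in\mathbb R$. In Stage II, the venue accepts or refuses. It also adds $I\ge0$ to its initial capacity $I_0\ge0$, at unit cost $k>0$.

Let $Y$ be the mass of players at the venue and $X$ the mass of purchasers. If the venue accepts, it earns $bX-kI-l-pY$ and the app earns $l+(p+\phi)Y$. Here $b>0$ is the profit per purchase and $\phi\ge0$ is the advertising revenue per player. If the venue refuses, there are no players and no payments.

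An indifferent venue accepts and takes its largest optimal investment.

### 3.2 Users' Types, Decisions, and Payoffs

There is a mass $N>0$ of users. A fraction $\eta$ have $\omega=1$ and purchase whenever they visit. The others have $\omega=0$. Independently of $\omega$, the transportation cost $c$ is uniform on $[0,c_{\max}]$.

In Stage III, a user receives $0$ by staying away and $U\omega-c$ by visiting without playing. Visiting and playing gives
$$U\omega-c+V+\theta Y-\delta\, g\!\left(\frac{Y}{I+I_0}\right).$$
Here $U,V,\delta>0$ and $\theta\ge0$. Nobody plays at zero capacity. As in [1], we assume $c_{\max}>U+V+\theta N$.

The model of [1] has **linear congestion**, $g(\xi)=\xi$. More generally, a **congestion function** is a convex, strictly increasing bijection $g:[0,\bar\xi)\to[0,\infty)$, where $0<\bar\xi\le\infty$. We call it **regular** if $t/g^{-1}(t)$ is concave on $(0,\infty)$. Examples are $\xi^d$ for $d\ge1$ and the M/M/1 formula $\xi/(1-\xi)$.

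### 3.3 Revenues and Normalization

Let $R$, $P$, and $L$ be the app's best revenues under two-part tariffs, per-player-only tariffs ($l=0$), and lump-sum-only tariffs ($p=0$). As in [1], a per-player-only price may be negative. Ratios are taken over instances with $R>0$.

Define
$$\rho=\frac{\theta N}{c_{\max}}\in[0,1),\qquad \varepsilon=1-\rho,\qquad u=\frac{\eta U}{V},\qquad A=1+u,$$
$$y=\frac{c_{\max}Y}{VN},\qquad (s,f,\beta)=\frac{V}{k\delta}\,(-p,\ \phi,\ b\eta).$$
Thus $\rho$ is the network strength, $y$ measures the players, and $u$ measures the venue's original visitors. The variables $s$ and $f$ are the subsidy and the advertising revenue per player. We measure money in units of $k\delta N/c_{\max}$.

## 4 Three-Stage Game Analysis

We work backward from Stage III. All proofs are in the supplemental material.

### 4.1 Stage III: Users' Decisions

Put $\psi(m)=(\delta/V)\,g^{-1}(Vm/\delta)$. This function is concave and strictly increasing, with $\psi(0)=0$. For $0\le y<A/\varepsilon$, define
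$$m(y)=1+\rho y-(y-u)_+,\qquad C(y)=\frac{y}{\psi(m(y))}.$$
Under linear congestion, $C(y)=y/(1+\rho y)$ for $y\le u$, and $C(y)=y/(A-\varepsilon y)$ for $y\ge u$.

**Proposition 1.** *The function $C$ is a continuous increasing bijection onto $[0,\infty)$. At a POI, the equilibrium value of $y$ is the unique solution of $C(y)=(I+I_0)c_{\max}/(\delta N)$. The venue's additional sales profit is $\beta(y-u)_+$.*

### 4.2 Stage II: Venue's Investment

Let $y_0$ be the value of $y$ when $I=0$. Before paying the fee, the venue's gain from accepting subsidy $s$ is
$$H(s)=\max_{y_0\le y<A/\varepsilon}\{sy+\beta(y-u)_+-C(y)+C(y_0)\}.\tag{1}$$
Let $y(s)$ be the largest maximizer. We call it the *supply curve*. The function $H$ is convex, and its right derivative is $y(s)$.

We also define
$$a(y)=\frac1{\psi(A-\varepsilon y)},\qquad G(s)=\max_{0\le y<A/\varepsilon}y\,(s+\beta-a(y)).$$

**Proposition 2.** *Suppose that $g$ is regular, or $\theta=0$, or $I_0=0$. There are $s_0\le s_1$ that divide the supply curve into three pieces:*

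- *the **floor** $s<s_0$, where $y(s)=y_0$;*
- *the possibly empty **step** $s_0\le s<s_1$, where $y(s)=u>y_0$;*
- *the **ramp** $s\ge s_1$, where $H(s)=G(s)-\beta u+C(y_0)$ and $\sqrt G$ is concave.*

*The step is nonempty exactly when $y_0<u$ and*
$$\frac{C(u)-C(y_0)}{u-y_0}<C'(u+)-\beta.\tag{2}$$
*In that case, the left and right sides of (2) equal $s_0$ and $s_1$, and $y(\cdot)$ is continuous at $s_1$.*

On the floor, the venue does not invest. On the step, it installs just enough capacity for its original visitors to play. On the ramp, it invests to attract new visitors.

### 4.3 Stage I: App's Revenue

**Proposition 3.** *There is $s_*\le0$ with $H(s_*)=0$. For any such $s_*$,*
$$R=H(f)=\int_{s_*}^f y(s)\,ds,\qquad P=\sup_{s_*\le s\le f}(f-s)\,y(s),\qquad L=H(0)+f\,y(0).\tag{3}$$
*No tariff that the venue is free to refuse earns more than $R$.*

So $R$ is the area under the supply curve, and $P$ is the largest rectangle under it. A constant piece contributes at most $P$ to the area. The next lemma handles the ramp.

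**Lemma 1.** *If $s_*\le t\le f$ and $\sqrt{H-H(t)}$ is concave on $[t,f]$, then $H(f)-H(t)\le2P$. In particular, under the hypotheses of Proposition 2, the ramp contributes at most $2P$ to the integral in (3).*

## 5 Guidelines for Tariff Selection

This section concerns exactly the model of [1]: one venue with linear congestion.

### 5.1 Worst-Case Gain

**Theorem 1.** *For one venue with linear congestion:*

1. *$R\le4P$ always;*
2. *$R\le3P$ if $\theta=0$;*
3. *$R\le2P$ if $I_0=0$.*

*None of these constants can be reduced, even if $P$ is replaced by $\max\{P,L\}$. Moreover, there are instances with $L=0<R$.*

An app limited to one of the two instruments thus has a universal guarantee only with the per-player price.

### 5.2 Influence of Network Strength $\rho$

Let $\Gamma(\rho)$ be the supremum of $R/P$ over instances with network strength $\rho$. Put $\rho^*=(3+\sqrt2)/5$.

**Theorem 2.** *For one venue with linear congestion:*

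1. *$\Gamma(\rho)=3$ for $0\le\rho\le\rho^*$;*
2. *$3<\Gamma(\rho)<4$ for $\rho^*<\rho<1$;*
3. *$\Gamma(\rho)=4-(3+o(1))(1-\rho)^{1/3}$ as $\rho\to1$.*

*The same statements hold with $\max\{P,L\}$ in place of $P$.*

Intuitively, a ratio above 3 needs all three pieces to contribute, while no single price collects much from two of them. This requires a steep ramp, and the ramp's slope is proportional to $1/(1-\rho)$.

## 6 Two-Part Tariffs in More General Settings

### 6.1 Chains of Venues

Yu et al. represent a chain by one venue. Consider instead $n$ venues with disjoint users. They share the app's parameters $V,\theta,\delta,\phi$, and their other parameters may differ. The chain accepts or refuses one tariff as a whole, and the charge $p$ applies to its total number of players.

**Theorem 3.** *For chains of $n$ venues with linear congestion, the suprema of $R/P$ and of $R/\max\{P,L\}$ both equal $3n+1$.*

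The floors merge into one rectangle, but the steps and ramps can lie at different price scales. A single representative venue can therefore greatly understate the value of a two-part tariff.

### 6.2 General Congestion Functions

**Theorem 4.** *Consider one venue.*

1. *For every congestion function, $R\le2P$ if $I_0=0$, and $R\le3P$ if $\theta=0$.*
2. *For every regular congestion function, $R\le4P$.*
3. *For every fixed $\rho\in(0,1)$, the ratio $R/\max\{P,L\}$ is unbounded when the congestion function and the other parameters vary.*

**Table 1.** Supremum of $R/P$ for one venue.

| Class of congestion functions | $I_0=0$ | $\theta=0$ | Unrestricted |
|---|---|---|---|
| Linear | 2 | 3 | 4 |
| Regular | 2 | 3 | 4 |
| Convex | 2 | 3 | $\infty$ |

## 7 Numerical Results

Table 2 evaluates (3) under linear congestion. The first two rows use a setting from [1]: $N=200$, $c_{\max}=24$, $U=3$, $V=5$, $I_0=0.6$, $k=3$, $b=1$, $\eta=0.2$, $\phi=0.4$, and $\delta=0.1$. They reproduce the gains reported there. The third row has $u=0.9$, $y_0=0.094$, $f=1.0201/1.9$, and $\beta\downarrow0$.

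**Table 2.** Normalized revenues.

| Instance | $\rho$ | $R$ | $P$ | $R/P$ |
|---|---|---|---|---|
| From [1], $\theta=0$ | 0 | 5.827 | 4.288 | 1.36 |
| From [1], $\theta=0.05$ | 5/12 | 9.760 | 6.179 | 1.58 |
| Near-extremal | 0.999 | 0.1859 | 0.0505 | 3.68 |

The last instance has a thin margin: $R$ is about 2% of the gross advertising revenue. It illustrates the worst case and is not meant to describe a typical venue.

## 8 Conclusion

In the model of Yu et al., the worst-case gain of the optimal tariff over a per-player price is exactly a factor of 4. Exceeding 2 requires initial infrastructure. Exceeding 3 also requires network strength above $(3+\sqrt2)/5$. Heterogeneous chains and irregular congestion allow larger gains.

We have not found a closed form for $\Gamma(\rho)$ above the threshold. Nonuniform transportation costs also remain open.

# Supplemental Material

**Outline.** Sections A–C prove the statements of Section 4. Section D gives closed forms for linear congestion. Sections E–H prove Theorems 1–4.

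## A. Proof of Proposition 1 in Section 4.1

**(Step 1)** On $[0,u]$, write $C=(y/m)\cdot(m/\psi(m))$ with $m=1+\rho y$. The first factor is strictly increasing. The second is nondecreasing because $\psi$ is concave and $\psi(0)=0$. On $[u,A/\varepsilon)$, the function $m(y)=A-\varepsilon y$ decreases to zero, so $C$ increases to infinity.

**(Step 2)** The case of zero capacity is immediate. For positive capacity, let $W=V+\theta Y-\delta g(Y/(I+I_0))$ be the net utility of playing.

- If $W<0$, nobody plays. Then $W=V>0$, a contradiction.
- If $W=0$, only the original visitors come, and any number of them may play. Thus $y\le u$.
- If $W>0$, the users with $c<U\omega+W$ come and play. Since $U+W<c_{\max}$, this gives $y=u+W/V$.

So the equilibrium condition is $W=V(y-u)_+$. Equivalently, $\delta g(Y/(I+I_0))=Vm(y)$, which is the stated equation. Its solution is feasible, because $y<A/\varepsilon$ implies
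$$Y<\frac{(V+\eta U)N}{c_{\max}-\theta N}<N.$$

The additional mass of purchasers is $\eta NW/c_{\max}$. Their normalized profit is $\beta(y-u)_+$. ∎

## B. Proof of Proposition 2 in Section 4.2

**(Step 1)** We show that $y(s)\notin(y_0,u)$.

If $\rho=0$, then $C$ is linear on $[0,u]$. If $\rho>0$ and $g$ is regular, then on this interval
$$C(y)=\frac1\rho\left(\frac m{\psi(m)}-\frac1{\psi(m)}\right),\qquad m=1+\rho y.$$
This is concave because $1/\psi$ is convex. In both cases the objective in (1) is convex on $[y_0,u]$, so its largest maximizer is not interior to that interval.

If $y_0=0$, the objective on $[0,u]$ is $y\,[s-1/\psi(1+\rho y)]$. The bracket is nondecreasing in $y$, and it is nonnegative at any positive maximizer. Hence $u$ is at least as good as any maximizer in $(0,u)$.

**(Step 2)** We identify the pieces. The function $a$ is positive, convex, and strictly increasing, so $ya(y)$ is strictly convex. For $y\ge\max\{u,y_0\}$, the objective in (1) equals
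$$y(s+\beta-a(y))-\beta u+C(y_0).$$
On this range it has a unique maximizer $y_+(s)$, which is a continuous function of $s+\beta$. By Step 1, $y(s)\in\{y_0,y_+(s)\}$. Define
$$s_0=\inf\{s:y(s)>y_0\},\qquad s_1=\inf\{s:y(s)>\max\{u,y_0\}\}.$$
Both are finite, since $y(s)=y_0$ for $s\le-\beta$ and $y(s)\to A/\varepsilon$ as $s\to\infty$. Monotonicity and right-continuity of $y(\cdot)$ give the floor and the step.

For $s>s_1$, the point $y(s)$ is an interior local maximizer of the strictly concave function defining $G(s)$. It is therefore the global maximizer. This gives the ramp formula, which extends to $s_1$ by continuity. It also shows that $s+\beta\ge a(0)$ on the ramp.

For such $s$,
$$\sqrt{G(s)}=\max\{\sqrt{ye}:\ 0\le y<A/\varepsilon,\ 0\le e\le s+\beta-a(y)\}.$$
The constraints define a convex set of triples $(s,y,e)$, and the geometric mean is concave. Hence $\sqrt G$ is concave.

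**(Step 3)** Suppose the step is nonempty. Then $H(s)=sy_0$ on the floor and $H(s)=su-C(u)+C(y_0)$ on the step. Continuity of $H$ gives the formula for $s_0$.

On $[s_0,\infty)$ we have $y=y_+$, which is continuous. Moreover, $y_+(s)=u$ exactly when $s+\beta\le C'(u+)$. This gives the formula for $s_1$.

Conversely, if $y_0<u$ and $s$ lies strictly between the two sides of (2), then $y_+(s)=u$ and $u$ beats $y_0$. So the step is nonempty. ∎

## C. Proofs of Proposition 3 and Lemma 1 in Section 4.3

**Proposition 3.** Equation (1) gives $H(-\beta)\le0\le H(0)$, so $s_*$ exists.

Under any accepted tariff, the app's revenue and the venue's gain add up to the objective in (1) at $s=f$. The venue's gain is nonnegative, so the app earns at most $H(f)$. Subsidy $f$ with fee $H(f)$ attains this bound. Integrating the right derivative of $H$ gives the first formula in (3).

A per-player-only tariff is accepted exactly when $H(s)\ge0$, and it then earns $(f-s)y(s)$. Every $s\ge s_*$ is accepted. If some $s<s_*$ is accepted, then $H$ is constant on $[s,s_*]$, so $y(s)=0$. Subsidies above $f$ give no positive revenue. This proves the formula for $P$.

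At $s=0$, the largest acceptable fee is $H(0)$, which gives $L$. ∎

**Lemma 1.** Let $F=\sqrt{H-H(t)}$. We may assume $F(f)>0$. Choose $s\in(t,f)$ with $F(s)=F(f)/2$. Concavity gives $(f-s)F'_+(s)\ge F(f)/2$. Therefore
$$P\ge(f-s)y(s)=2F(s)(f-s)F'_+(s)\ge F(f)^2/2.$$

For the ramp, take $t=\max\{s_1,s_*\}$, assuming $t\le f$. Then $F=\sqrt{G-G(t)}$. The map $\zeta\mapsto\sqrt{\zeta^2-G(t)}$ is increasing and concave for $\zeta\ge\sqrt{G(t)}$. Since $\sqrt G$ is concave, so is $F$. ∎

## D. Closed Forms Under Linear Congestion

Call a linear-congestion instance **full** if $s_0<s_1<f$. By Proposition 2, a full instance has $y_0<u$ and
$$s_0=\frac1{(1+\rho y_0)(1+\rho u)},\qquad s_1=\frac A{(1+\rho u)^2}-\beta.\tag{4}$$
Since $s_0>0$ and $H(s)=sy_0$ on the floor, we may take $s_*=0$. Define
$$Z=1+x=\sqrt{A(f+\beta)},\qquad z=1+w=\frac A{1+\rho u},\qquad v=\frac wx,\qquad Q=\frac{x^2}{2\varepsilon}.$$
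Then
$$z^2=A(s_1+\beta),\qquad 0<w<x,\qquad \frac wz=\frac{\varepsilon u}{A}.\tag{5}$$

**Lemma 2.** *In a full instance, $P=\max\{P_1,P_2,P_3\}$ and $L=P_1$, where*
$$P_1=fy_0,\qquad P_2=u(f-s_0),\qquad P_3=2Q\max_{v\le\sigma\le1}\sigma(1-\sigma)\left(2+\frac{(1-\sigma)x}{1+\sigma x}\right).$$
*Furthermore,*
$$R=2Q-\beta u+C(y_0),\tag{6}$$
$$R=\frac{s_0}fP_1+P_2+J,\qquad J=\frac{2Q(1-v)^2}{z}.\tag{7}$$
*If $v\le1/2$, then*
$$\frac{4+3x}{4+2x}\le\frac{P_3}Q\le1+\frac x4+\frac{x^2}{64}.\tag{8}$$

**Proof.** On the ramp, put $\zeta=\sqrt{A(s+\beta)}$. The first-order condition is $s+\beta=A/(A-\varepsilon y)^2$, which gives
$$y(s)=\frac A\varepsilon\left(1-\frac1\zeta\right),\qquad G(s)=\frac{(\zeta-1)^2}\varepsilon.\tag{9}$$
These ramp formulas hold whether or not the instance is full.

The largest rectangles on the floor and the step are $P_1$ and $P_2$. Substituting $\zeta=1+\sigma x$ into $(f-s)y(s)$ gives $P_3$. Since $H(0)=0$ and $y(0)=y_0$, we have $L=P_1$. Equation (6) is the ramp formula for $H(f)$.

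The area under the supply curve is $s_0y_0+u(f-s_0)$ plus
$$\int_{s_1}^f(y(s)-u)\,ds=\frac2\varepsilon\int_z^Z\left(\frac\zeta z-1\right)d\zeta=\frac{(x-w)^2}{\varepsilon z}=J.$$
This proves (7).

The lower bound in (8) comes from $\sigma=1/2$. For the upper bound, write $\sigma=1/2-e$. The expression being maximized is at most
$$\left(\tfrac14-e^2\right)\left(2+\left(\tfrac12+e\right)x\right)\le\tfrac12+\tfrac x8+\tfrac{ex}4-2e^2\le\tfrac12+\tfrac x8+\tfrac{x^2}{128}.\qquad∎$$

**Specifying examples.** In Sections E–G we choose $\rho$, $u>y_0\ge0$, and $x>w$. We then set $\beta=0$ and $f=(1+x)^2/A$. The instance is full, because $s_0\le1/(1+\rho u)<s_1<f$.

The model requires $b>0$, so we finally replace $\beta=0$ by a sufficiently small positive value, keeping $f$ fixed. The instance stays full and $s_0$ is unchanged. As $\beta\downarrow0$, the supply curve converges uniformly on $[0,f]$, by continuity of $y_+$. Hence $R$ and $P$ converge, while $L$ is unchanged. The same holds for finitely many venues together.

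To obtain the original parameters, take
$$V=\delta=\phi=1,\quad\eta=\tfrac12,\quad U=2u,\quad k=\frac1f,\quad b=\frac{2\beta}f,\quad c_{\max}>\frac{U+1}\varepsilon,\quad I_0=\frac{C(y_0)N}{c_{\max}}.\tag{10}$$
Use $(\theta,N)=(1,\rho c_{\max})$ if $\rho>0$, and $(\theta,N)=(0,1)$ otherwise. Then $c_{\max}>U+V+\theta N$.

## E. Proof of Theorem 1 in Section 5.1

Steps 1–3 apply to any congestion function under the hypotheses of Proposition 2.

**(Step 1)** We prove $R\le4P$. The floor and the step each contribute at most $P$ to the integral in (3). By Lemma 1, the ramp contributes at most $2P$.

**(Step 2)** We prove $R\le2P$ when $I_0=0$. Here $H$ vanishes exactly on $(-\infty,s_0]$, so $s_*\le s_0$, and we may assume $f>s_0$. If the step is empty, only the ramp contributes.

Otherwise, $\sqrt H=\sqrt{u(s-s_0)}$ on the step and $\sqrt H=\sqrt{G-\beta u}$ on the ramp. Both functions are concave, the second by the composition argument in Section C. Their derivatives agree at $s_1$, because $y$ is continuous there and $H(s_1)>0$. Hence $\sqrt H$ is concave on $[s_0,\infty)$, and Lemma 1 applies with $t=s_0$.

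**(Step 3)** We prove $R\le3P$ when $\theta=0$. If the step is empty or $f\le s_0$, the count in Step 1 suffices.

Otherwise, $s_0=1/\psi(1)$ because $C$ is linear on $[0,u]$. Thus neither side of (2) depends on $y_0$. Replacing $y_0$ by zero leaves the supply curve unchanged on $[s_0,f]$ and makes it zero below $s_0$. This does not increase $P$. Step 2 now gives $\int_{s_0}^fy(s)\,ds\le2P$, and the floor adds at most $P$.

**(Step 4)** We give examples for the constants 2 and 3. Fix any $\rho\in[0,1)$ and any $\kappa>0$ with
$$\varepsilon\kappa<1-1/\sqrt2.\tag{11}$$
Let $u=\kappa x$ and $x\to0$. Then $v\to\varepsilon\kappa<1/2$, so (8) gives $P_3=Q(1+x/4+O(x^2))$.

The formula for $P_3$ does not involve $y_0$. Choose either $y_0=0$ or $y_0=P_3/f$. In both cases $P_1\le P_3$, and $y_0=O(x^2)$ is less than $u$ for small $x$.

By (4), $C(y_0)-s_0y_0=O(x^3)$. Comparing (6) and (7) gives
$$\frac{P_2}Q=2-\frac JQ+O(x)\longrightarrow2-2(1-\varepsilon\kappa)^2<1,$$
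where the inequality follows from (11). Hence $P=P_3$ for small $x$.

With $y_0=0$, we obtain $R/P=2Q/P_3\to2$ and $L=0<R$. With $y_0=P_3/f$, we obtain
$$\frac RP=\frac{2Q}{P_3}+\frac{1+\kappa x}{(1+x)^2(1+\rho y_0)}=3+\left(\kappa-\frac52\right)x+O(x^2).\tag{12}$$
This tends to 3 for every $\rho$, including $\rho=0$.

**(Step 5)** We give an example for the constant 4. Let $t\to0$, and set
$$\varepsilon=t^3,\qquad x=t^2,\qquad u=1-t,\qquad y_0=t-t^2/2.$$
Then $w\le t^3$, $v\le t$, and $Q=t/2$. We have $P_1=(t/2)(1+t^2)^2$, and (8) gives $P_3=(t/2)(1+O(t^2))$.

By (4), $As_0=1-t+\frac32t^2+O(t^3)$. Since $Af=(1+t^2)^2$,
$$P_2=\frac{1-t}{2-t}\left(t+\frac{t^2}2+O(t^3)\right)=\frac t2\,(1+O(t^2)).$$
Equation (6) gives $R=2t-\frac32t^2+O(t^3)$. Therefore
$$R/P=4-3\varepsilon^{1/3}+O(\varepsilon^{2/3}).\tag{13}$$

All these examples have $L=P_1\le P$, so they also apply to $\max\{P,L\}$. ∎

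## F. Proof of Theorem 2 in Section 5.2

Steps 1–3 consider an arbitrary instance with $R>3P$, allowing any $\beta\ge0$.

**(Step 1)** We reduce to full instances with $v<1/2$. Any two pieces contribute at most $3P$. So all three contribute positively, and the instance is full.

If $v\ge1/2$, taking $\sigma=v$ in Lemma 2 gives $P\ge4Qv(1-v)\ge2J$. Then (7) gives $R\le5P/2$, a contradiction. Hence $v<1/2$, and (8) applies. In particular, $Q\le P$.

**(Step 2)** We bound $u$ from below. By (4),
$$u(f+\beta)>\frac{uA}{(1+\rho u)^2}\ge C(u)>C(y_0).$$
Also $C(y_0)\le y_0$. It follows that
$$(f+\beta)\big(C(y_0)-\beta u\big)=fC(y_0)+\beta\big(C(y_0)-u(f+\beta)\big)\le fy_0\le P.$$
Combining this with (6), (8), and $f+\beta=Z^2/A$ gives
$$\frac RP\le\frac{8+4x}{4+3x}+\frac A{Z^2}.\tag{14}$$
Since $R>3P$, we obtain $Z^2/A<(4+3x)/(4+5x)$. Therefore
$$\frac{uZ^2}A=Z^2-\frac{Z^2}A>2x+x^2+\frac{2x}{4+5x}>\frac{5x}2.\tag{15}$$
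The last inequality uses $2x/(4+5x)\ge x/2-5x^2/8$.

**(Step 3)** We bound $v$ from above and obtain the threshold. Since $s_0<s_1<f$ and $\beta\ge0$,
$$\frac{s_0}f\le\frac{s_1+\beta}{f+\beta}=\frac{z^2}{Z^2}.\tag{16}$$
Equation (7) now gives
$$3<\frac RP\le\frac{z^2}{Z^2}+1+\frac{2(1-v)^2}z.$$
Put $q=z/Z^2\in(0,1)$. Using $1<z<Z$, we get
$$2(1-v)^2>z\left(2-\frac{z^2}{Z^2}\right)=2-q+(z-1)\left(2-\frac{z(z+1)}{Z^2}\right)\ge2-q.$$
By concavity, $\sqrt{2-q}\ge\sqrt2-(\sqrt2-1)q$ on $[0,1]$. Taking square roots above therefore gives $v<(1-1/\sqrt2)q$.

On the other hand, (5) and (15) give
$$\frac vq=\frac{wZ^2}{xz}=\frac{\varepsilon uZ^2}{Ax}>\frac{5\varepsilon}2.$$
Thus $\varepsilon<(2-\sqrt2)/5$, which means $\rho>\rho^*$.

Hence $\Gamma(\rho)\le3$ for $\rho\le\rho^*$. Equation (12) gives the matching lower bound, which proves part 1.

**(Step 4)** If $\rho>\rho^*$, some $\kappa>5/2$ satisfies (11). Then (12) exceeds 3 for small $x$, so $\Gamma(\rho)>3$.

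**(Step 5)** We show that every sequence of instances with $R/P\to4$ satisfies
$$4-R/P\ge(3-o(1))\,\varepsilon^{1/3}.\tag{17}$$
Steps 1–3 eventually apply. After division by $P$, the three terms in (7) are at most 1, 1, and 2. Each must therefore tend to its bound. This forces
$$s_0/f\to1,\qquad P_2/P\to1,\qquad Q/P\to1,\qquad v\to0,\qquad z\to1.$$
By (16), $Z\to1$. Then (14) gives $\liminf A\ge2$, so $\lambda:=u/A\ge1/2-o(1)$.

We have $1-s_0/f=P_2/(uf)$ and $uf\le\lambda Z^2$. By (5), $v=\varepsilon\lambda z/x$. Hence (7) yields
$$4-\frac RP\ge\frac{P_2}{uf}+4v-2v^2\ge(1-o(1))\left(\frac{x^2}{2\varepsilon\lambda}+\frac{2\varepsilon\lambda}x+\frac{2\varepsilon\lambda}x\right).$$
By the arithmetic–geometric mean inequality, the last parenthesis is at least $3(2\varepsilon\lambda)^{1/3}$. This proves (17).

For fixed $\varepsilon>0$, (17) contradicts $R/P\to4$. Thus $\Gamma(\rho)<4$, which completes part 2.

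For any constant $\gamma<3$, (17) also rules out a sequence with $\varepsilon\to0$ and $4-R/P\le\gamma\varepsilon^{1/3}$. Together with (13), this proves part 3.

Replacing $P$ by $\max\{P,L\}$ preserves the upper bounds and leaves the examples unchanged. ∎

## G. Proof of Theorem 3 in Section 6.1

We use the original units. The chain's gain and supply curve are the sums of those of its venues. The argument for Proposition 3 applies to these sums. So $R$ is the area under the total supply curve from a break-even subsidy to $\phi$, and $P$ is the largest rectangle under it.

**(Step 1)** We prove the upper bound. The total supply without new investment is constant, so it contributes at most $P$.

For each venue, the additional supply is zero on the floor and constant on the step. By (9), it is nonnegative and concave on the ramp. It never exceeds the total supply.

Each step therefore contributes at most $P$. Suppose a venue's additional supply $F$ is on its ramp for subsidies in $[t,\phi]$, within the range of integration. With $\mu=(t+\phi)/2$, concavity gives
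$$\int_t^\phi F\le(\phi-t)F(\mu)=2(\phi-\mu)F(\mu)\le2P.$$
Adding the contributions gives $R\le(3n+1)P$.

**(Step 2)** We construct the chain. Fix $n$ and let $h\to0$. For venue $j\in\{1,\dots,n\}$, take
$$y_0=h^j,\qquad u=h^{1-j},\qquad x=h^{n+j},\qquad\varepsilon=\frac{Ax^2}{2h}.$$
Then $\varepsilon=O(h^{2n+j})$ and $w\le\varepsilon/\rho$, so $v=O(h^n)$. Each venue is thus a full instance for small $h$.

Realize the venues by (10). They share $V=\theta=\delta=\phi=1$. A venue has $Y=\rho y$ players, and its money unit is $\rho/f$, where $\rho\to1$.

The app's margin $\pi=\phi+p=1-s/f$ is the same at every venue. By (4) and (5), venue $j$ enters its step and its ramp at the margins
$$1-\frac z{(1+\rho y_0)Z^2}=(1+o(1))h^j,\qquad 1-\frac{z^2}{Z^2}=(2+o(1))h^{n+j}.$$
Also $Q/f=h/Z^2$. In the original units, Lemma 2 therefore gives for venue $j$
$$P_1\sim h^j,\qquad P_2\sim h,\qquad P_3\sim h,\qquad J\sim2h.$$
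Summing (7) over the venues gives $R=(3n+1+o(1))h$.

**(Step 3)** We bound $P$. The chain refuses every $\pi>1$, since each venue's gain is then $sy_0<0$.

For $\pi\in[0,1]$, split the revenue into $2n+1$ terms. Term 0 is the revenue from all venues on their floors. Term $j$ is the revenue from venue $j$ if it is on its step. Term $n+j$ is its revenue if it is on its ramp. Uniformly in $\pi$, term $i$:

- is at most $(1+o(1))h$;
- vanishes when $\pi>3h^i$;
- is $O(\pi h^{1-i})$.

For the ramps, the last property follows from (9), which gives $y\le Ax/\varepsilon=2h^{1-(n+j)}$.

Let $i$ be the largest index with $\pi\le3h^i$. The terms with larger index vanish, and those with smaller index are $O(h^2)$. Hence $P\le(1+o(1))h$.

Finally, $L$ equals the per-player-only revenue at $\pi=1$, so $L\le P$. Both ratios tend to $3n+1$. ∎

## H. Proof of Theorem 4 in Section 6.2

Parts 1 and 2 were proved in Steps 1–3 of Section E. We prove part 3.

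**(Step 1)** We construct a congestion function. Fix $\rho\in(0,1)$ and $M>0$. Set
$$B=\frac{M+1}\rho,\qquad u=Be^M,\qquad D(y)=y+\frac B2\ln\frac uy\quad(B\le y\le u).$$
Then $D'(y)=1-B/(2y)>0$, and
$$\left(\frac y{D(y)}\right)'=\frac{B\,(1+\ln(u/y))}{2D(y)^2}$$
is positive and decreasing. So $\psi(1+\rho y)=y/D(y)$ defines an increasing concave function on $[1+\rho B,\,1+\rho u]$.

Since $D(B)=B(M+2)/2$, its slope at the left endpoint is
$$\frac{M+1}{\rho(M+2)D(B)}=\frac{B}{(1+\rho B)D(B)}=\frac{\psi(1+\rho B)}{1+\rho B}.$$
The tangent there thus passes through the origin. Extend $\psi$ by its tangent lines at both endpoints. The result is a concave increasing bijection of $[0,\infty)$. With $V=\delta=1$, it corresponds to the congestion function $g=\psi^{-1}$.

**(Step 2)** We compute the revenues. Take $y_0=B$ and $f=1$. By construction, $C=D$ on $[B,u]$.

Beyond $u$, the function $C(y)=ya(y)$ is convex. Since $a(u)=1$ and $a'(u)>0$, we have $C'(u+)>1$. Choose $0<\beta<C'(u+)-1$, and realize the instance by (10).

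For $s\le1$, the venue never chooses $y>u$. Maximizing $sy-D(y)$ on $[B,u]$ gives
$$y(s)=B\quad\left(s\le\tfrac12\right),\qquad y(s)=\min\left\{u,\frac B{2(1-s)}\right\}\quad\left(\tfrac12\le s<1\right),\qquad y(1)=u.$$
Thus $s_*=0$, and (3) gives $P=L=B$. However,
$$R=u-D(u)+D(B)=B\left(1+\frac M2\right).$$
Letting $M\to\infty$ completes the proof. ∎
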